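# Exact Low-Degree Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small model can be exactly multiaccurate: logistic regression produces one. At the higher levels of the low-degree multicalibration hierarchy of Gopalan, Kim, Singhal and Zhao, the known predictors have size polynomial in $1/\alpha$, where $\alpha$ is the calibration error. At $\alpha=0$, one is left with a table of the true label frequencies. *Can a predictor be exactly multicalibrated at degree $k$ without memorizing the population?*

We show that it can. Consider $n$ groups, $l$ labels, and any weighted population of $d$-bit individuals whose weights are visible to the predictor. We give a polynomial-time algorithm that finds a deterministic, exactly degree-$k$ multicalibrated predictor of size $\mathrm{poly}(d,n,l^k)$. For binary labels the size is $\mathrm{poly}(d,n,k)$. For distributions with a known marginal, this improves the dependence of the size on the error from $\mathrm{poly}(1/\alpha)$ to $\mathrm{polylog}(1/\alpha)$. Smooth and full multicalibration admit no such improvement, so the hierarchy contains an exponential gap even for two labels.

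## 1 Introduction

The fitted values of a regression add up correctly. Suppose we fit logistic regression with an indicator for each of $n$ overlapping groups. At the optimum, the predicted number of positive outcomes in each group equals the observed number. This holds however small the group is, and the model has $n$ parameters however large the population is.

In the language of multi-group fairness, the fitted model is exactly *multiaccurate* [HKRR18, KGZ19]. Gopalan, Kim, Singhal and Zhao [GKSZ22] made multiaccuracy the first level of a hierarchy. Let $\Delta_l$ be the simplex of distributions over $l$ labels, and encode the label $\mathbf y$ as a vertex of it. A predictor $f:\mathcal X\to\Delta_l$ is *$(\mathcal C,\alpha)$-degree-$k$ multicalibrated* if
$$\big|\mathbf E\big[c(\mathbf x)\,\langle w(f(\mathbf x)),\ \mathbf y-f(\mathbf x)\rangle\big]\big|\le\alpha$$
for all $c\in\mathcal C$ and all $w:\Delta_l\to[0,1]^l$ whose coordinates are polynomials of degree less than $k$ with coefficient $\ell_1$-norm at most $1$. Using all $1$-Lipschitz weights gives *smooth* multicalibration. Conditioning on the prediction gives *full* multicalibration.

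The second level already says much more than the first. If $\alpha=0$, the variance of $f$ within each group is at most that of the Bayes predictor $f^*$, and the covariance of $f$ with the label there is nonnegative [GKSZ22]. Logistic regression has no such guarantee. If $\alpha>0$, these conclusions hold with slack proportional to $\alpha$ divided by the mass of the group.

Making $\alpha$ small is expensive, however. The boosting algorithms of [HKRR18, GKSZ22] build predictors with $\mathrm{poly}(1/\alpha)$ stages. By the time $\alpha$ reaches the mass of one individual, this bound exceeds the size of a table of $f^*$. So it is unclear whether the higher levels keep the most familiar property of the first.

> *Does low-degree multicalibration, like multiaccuracy, always have a small exact solution?*

## 2 Overview of Contributions

A *population* is a set $S\subseteq\{0,1\}^d$ in which each individual $x$ has an integer mass $1\le m(x)\le2^d$ and carries $m(x)$ labels, with frequency vector $f^*(x)$. A data set of distinct labeled examples is the case $m\equiv1$. The groups $\mathcal C=\{c_1,\dots,c_n\}$ take values in $[0,1]$ that are multiples of $2^{-d}$. The *record* of $x$ is $(x,c_1(x),\dots,c_n(x),m(x))$. It does not include the labels.

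A predictor has *size* $s$ if it consists of

- a Boolean circuit with at most $s$ gates (counting outputs) that maps records to rational points of $\Delta_l$, and
- a table that overrides the circuit at no more than $s$ individuals.

Table entries may be real vectors. The circuit cannot read them, so their digits cannot store information about other individuals.

We make three contributions.

1. We construct deterministic, exactly degree-$k$ multicalibrated predictors of size $\mathrm{poly}(d,n,l^k)$, although $S$ may have $2^d$ members.
2. We show that smooth and full multicalibration can require size $\Omega(2^d/d)$, with two labels and $d+1$ groups.
3. We show that exact degree-$2$ multicalibration can force a predictor to evaluate any given circuit. General circuits are therefore the appropriate replacement for logistic models.

**Organization of manuscript.** The rest of this section states the results and describes the proof. Section 3 develops the basic tools, and Section 4 proves the main geometric lemma. Section 5 gives the algorithm, and Section 6 the lower bounds.

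### 2.1 Towards Exactness

Exact degree-$k$ multicalibration is a system of $D\le 2nl^k$ equations
$$\sum_{x\in S}\gamma_x(f(x))=0,$$
where $\gamma_x(t)\in\mathbb R^D$ is the error caused by predicting $t$ at $x$.

For randomized predictors the system is convex. Techniques from forecasting and equilibrium computation then solve it to high precision, with randomization at only $D$ individuals (Proposition 3.7). Fixing the predictions of those individuals leaves an error proportional to their mass. We could first memorize every individual of probability above roughly $\alpha/D$, but that brings back the factor $1/\alpha$.

A better plan is to reserve a few individuals as *tuners*, and to adjust their predictions continuously until the leftover error cancels. This plan can fail. If $f^*$ is constant on a group, then degree $2$ forces $f=f^*$ on the whole group. Every adjustment there pushes one linear combination of the equations in the same direction, so nothing can cancel it.

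The main idea of the proof is that *a failure to tune reveals information about the labels*. Suppose that only a few individuals can push the error noticeably in some direction. We memorize those few. For everyone else, being unable to push is a family of linear inequalities on $f^*(x)$, and these can be computed from the record alone. We confine future predictions to the region that the inequalities define. This makes all possible errors small in that direction, and a volume argument shows that it can happen only polynomially often.

### 2.2 Small Exact Predictors

**Theorem 1 (Informal).** *Every population has a deterministic $(\mathcal C,0)$-degree-$k$ multicalibrated predictor of size $\mathrm{poly}(d,n,l^k)$. It can be found in time polynomial in this size and $|S|$. For $l=2$, the size is $\mathrm{poly}(d,n,k)$.*

**Corollary 2.** *Let $\mathcal D$ be any distribution on $\{0,1\}^d\times[l]$, let $\mathcal C$ be any $n$ functions into $[0,1]$, and let $0<\alpha<1$. There is a deterministic $(\mathcal C,\alpha)$-degree-$k$ multicalibrated circuit, with no table, of size*
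$$\mathrm{poly}\big(d,\ n,\ l^k,\ \log(1/\alpha)\big).$$
*Its inputs are $x$ and the leading bits of the values $c_i(x)$ and of the marginal probability $\mathcal D(x)$. The last input is unnecessary if the marginal is uniform on its support.*

No assumption is made on $f^*$, which may have exponential circuit complexity.

### 2.3 The Limits of Exactness

For binary labels, the upper bounds of [GKSZ22] for low-degree and for full multicalibration differ only polynomially. At high precision the true gap is exponential.

**Theorem 3.** *Let $l=2$, let the marginal be uniform on $\{0,1\}^d$, and let $\mathcal C=\{1,x_1,\dots,x_d\}$. For some $f^*$ with values in $2^{-d-1}\mathbb Z$, every $(\mathcal C,2^{-7d-9})$-smoothly multicalibrated predictor has size $\Omega(2^d/d)$. The same holds for exact full multicalibration, and for exact degree-$k$ multicalibration with $k\ge2^d$.*

Thus smooth multicalibration needs size $\alpha^{-\Omega(1)}$ with only $O(\log(1/\alpha))$ groups. The last assertion shows that the polynomial dependence on $k$ in the binary case of Theorem 1 is necessary.

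Our predictors are deep circuits, whereas logistic models are shallow. With many labels, this appears unavoidable.

**Theorem 4.** *For every circuit with $d$ inputs and $s$ NAND gates, there is a population on $\{0,1\}^d$ with equal masses, $2s$ labels and $\mathcal C=\{1,x_1,\dots,x_d\}$ that has the following property. If $f$ is $(\mathcal C,0)$-degree-$2$ multicalibrated, then a fixed coordinate of $s\cdot f(x)$ equals the output of the circuit for every $x$.*

Hence Theorem 1 cannot hold with circuits of polylogarithmic depth unless $\mathsf{P/poly}=\mathsf{NC/poly}$.

### 2.4 Discussion and Related Works

The closest constructions are the boosting algorithms of [HKRR18, GKSZ22], which are related to the regularity lemma of [TTV09]. Recent work determines the sample complexity of multicalibration [CLNR26] and attains it with deterministic predictors [NR26]. Farina and Perdomo [FP26] reduce online multicalibration to expected variational inequalities. They solve each inequality to high precision, but their forecasts are randomized, and the calibration error decays polynomially in the number of rounds. At degree one, logarithmic dependence on $1/\alpha$ is familiar from maximum-entropy models [SV19]. We know of no earlier size bound of this kind at any degree $k\ge2$.

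Several of our tools are borrowed.

- Predicting safely against one test without seeing the label is defensive forecasting [VTS05, FH21].
- Lemma 3.4 is the algorithm of [ZAT+25], which follows [PR08].
- The halving in Lemma 3.6 is used in necklace splitting [AG21].
- Section 4 combines shallow cuts with Diophantine rounding, as in [GLS88].
- Our bases are the barycentric spanners of [AK08].
- Repeatedly settling part of the data and rescaling the rest comes from halfspace learning and outlier removal [BFKV98, DV04].

The new step is the dichotomy between tuning and learning, which turns these convex tools into an exact solution of a nonconvex system.

The lower bounds are short. Theorem 3 uses the principle that multicalibration can force Bayes optimality [GHK+23], which also underlies lower bounds such as those of [CLNR26]. Theorem 4 iterates the argument of Chow [Cho61], with labels that expose intermediate gates as in [Mal24].

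Our results have three limitations. They concern representation and optimization, and do not reduce sampling error. The size is polynomial in $n$, with an exponent we have not optimized, whereas boosting can handle exponentially many groups at moderate error. Finally, our deterministic predictor reads the masses when they are unequal. We do not know whether this can be avoided. Proposition 3.7 avoids it at the price of randomizing at $D$ individuals.

## 3 Defining Cells and Rules

**Notation.** We call a quantity *polynomial* if it is at most $(dnl^k)^{O(1)}$, independently of $|S|$. We write $|\cdot|$ for the Euclidean norm and $B_p$ for the unit ball of $\mathbb R^p$. Define
$$\gamma_x(t)=m(x)\,\Big(c(x)\,\mu(t)\,\big(f^*_i(x)-t_i\big)\Big)_{c,\mu,i}\in\mathbb R^D,$$
where $c\in\mathcal C$, $i\in[l]$, and $\mu$ ranges over monomials of degree less than $k$. A predictor is exactly degree-$k$ multicalibrated if and only if $\sum_x\gamma_x(f(x))=0$.

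The map $\gamma_x$ has degree at most $k$ and vanishes at $f^*(x)$. For $\lambda\in\mathbb R^D$,
$$\langle\lambda,\gamma_x(t)\rangle=\langle P_{\lambda,x}(t),\,f^*(x)-t\rangle,\qquad P_{\lambda,x}(t)_i=m(x)\sum_{c,\mu}\lambda_{c,\mu,i}\,c(x)\mu(t).\tag{1}$$
The vector field $P_{\lambda,x}$ depends only on $\lambda$ and the record of $x$.

### 3.1 Cells

A cell describes what is known about $f^*(x)$, and it also restricts what we may predict at $x$. Let $\Sigma_p=\mathrm{conv}\{0,e_1/(4l),\dots,e_p/(4l)\}$.

**Definition 3.1.** A *cell* is a rational polytope $K\subseteq\Delta_l$ together with an injective rational affine map $A:\mathbb R^p\to\mathbb R^l$, its *chart*, such that
$$A(\Sigma_p)\subseteq K\subseteq A(B_p).$$
Its *grid* is $G(K)=\{A(u):u\in\Sigma_p,\ 4lk\,u\in\mathbb Z^p\}$.

The grid has at most $l^k$ points. A rational point is a cell with $p=0$. The simplex is a cell with chart $A(u)=e_l+\sum_{i<l}u_i(e_i-e_l)$.

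**Lemma 3.2.** *Let $R=(30l^2)^k$. Every polynomial $q$ of degree at most $k$ satisfies $\max_{K}|q|\le R\max_{G(K)}|q|$.*

*Proof.* Let $\beta_0,\dots,\beta_p$ be barycentric coordinates with respect to $A(\Sigma_p)$. On $A(B_p)$ we have $b:=\sum_i|\beta_i|\le1+8l^2$. The Lagrange polynomials of the grid are $\prod_i\binom{k\beta_i}{\nu_i}$, for nonnegative integer vectors $\nu$ with sum $k$. Their absolute values sum to at most
$$\sum_\nu\prod_i\binom{k|\beta_i|+\nu_i-1}{\nu_i}=\binom{kb+k-1}{k}\le\big(e(b+1)\big)^k\le R.\qquad\square$$

### 3.2 Rules and Their Mixtures

We use the shallow-cut step of the ellipsoid method [GLS88, Section 3.3] in the following form.

**Fact 3.3.** *There is an integer $Q=p^{O(1)}$ with the following property. Given nonzero $a\in\mathbb Q^p$, one can efficiently compute a vector $b$ and a matrix $U$, with entries in $[-2,2]\cap\frac1Q\mathbb Z$, such that $0<|\det U|\le1-1/Q$ and*
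$$\{u\in B_p:\langle a,u\rangle\le|a|/(2p)\}\subseteq b+UB_p.$$

Indeed, the usual enclosing ellipsoid has volume ratio at most $e^{-1/(8(p+1))}$, and we enlarge it slightly and round its entries. A composition of $j$ such steps has bit length $\mathrm{poly}(p,j)$, *whatever the bit lengths of the cuts*.

**Lemma 3.4** ([ZAT+25]). *Let $\Lambda\subseteq2^LB_p$ be a rational polytope of volume at least $2^{-L}$. Let $F:\Lambda\to\mathbb R^p$ satisfy $|F|\le2^L$ and take rational values at rational points. A deterministic oracle-polynomial-time algorithm evaluates $F$ at $\mathrm{poly}(p,L)$ points of bit length $\mathrm{poly}(p,L)$, and returns a distribution $\pi$ on them with*
$$\mathbf E_{\mathbf z\sim\pi}\langle F(\mathbf z),y-\mathbf z\rangle\le2^{-L}\quad\text{for all }y\in\Lambda.$$

*Proof.* Apply Fact 3.3 repeatedly, starting from $2^LB_p$. If the current center $z$ is outside $\Lambda$, cut with a violated constraint. Otherwise evaluate $F(z)$. Return $z$ if $F(z)=0$, and if not, keep the halfspace $\langle F(z),y-z\rangle\ge0$.

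Suppose some $y\in\Lambda$ has $\langle F(z),y-z\rangle\ge2^{-L}$ at every evaluated $z$. Then $y+2^{-3L-1}(\Lambda-y)$ survives all the cuts. Comparing volumes rules this out after $\mathrm{poly}(p,L)$ steps. By the minimax theorem $\pi$ exists, and a linear program finds it. $\square$

Suppose each individual has a cell $K_x\ni f^*(x)$, and fix $\lambda$ and a tolerance $\tau>0$. Applying Lemma 3.4 in the chart of $K_x$ gives a distribution $\pi_x$ on $K_x$ such that
$$\mathbf E_{\mathbf t\sim\pi_x}\langle P_{\lambda,x}(\mathbf t),y-\mathbf t\rangle\le\tau\quad\text{for all }y\in K_x.$$
A seed $\sigma\in[0,1)$ selects a point $\phi(x)$ of its support, namely the first whose cumulative probability exceeds $\sigma$. We call $\phi$ a *rule*. It is computed from $(\lambda,\tau,\sigma)$, the record and the cell.

**Lemma 3.5.** *Suppose $\lambda$, $\tau$ and the cells have polynomial bit length. For every $S'\subseteq S$, one can efficiently find a seed of polynomial bit length with $\sum_{x\in S'}\langle\lambda,\gamma_x(\phi(x))\rangle\le\tau|S'|$.*

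*Proof.* By (1), the inequality holds on average over a uniform seed. The sum is a right-continuous step function of the seed, so it suffices to try $0$ and the cumulative probabilities of the $\pi_x$. $\square$

A *block* is the set of strings with a given prefix. The next lemma removes nearly all the randomness from a mixture.

**Lemma 3.6.** *Given a distribution on a list of predictors, one can efficiently partition $\{0,1\}^d$ into at most $Dd+1$ blocks and give each block its own distribution on the list, preserving the expectation of $\sum_x\gamma_x$. At most $D$ blocks use more than one predictor, and those blocks are single strings.*

*Proof.* Start with one block. In each round, split every block that uses more than one predictor according to the next bit. Consider all ways to assign distributions to the $b$ new blocks that preserve the total. They form a nonempty polytope defined by nonnegativity and $b+D$ equations. A vertex has at most $b+D$ nonzero coordinates, so at a vertex at most $D$ blocks use more than one predictor. Move to a vertex and repeat. After $d$ rounds, the remaining mixed blocks are single strings. $\square$

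These tools suffice if a little randomization is allowed.

**Proposition 3.7.** *Every population has a randomized $(\mathcal C,\alpha)$-degree-$k$ multicalibrated predictor of size $\mathrm{poly}(d,n,l^k,\log(1/\alpha))$ that does not read the masses and randomizes at no more than $D$ individuals.*

*Proof.* Take every cell to be $\Delta_l$. Build rules with tolerance $\alpha/4$ from the fields $P_{\lambda,x}/m(x)$, which do not involve the masses. As in Lemma 3.5, each $\lambda$ has a rule $\phi_\lambda$ whose normalized error $F(\lambda)=\sum_x\gamma_x(\phi_\lambda(x))/\sum_xm(x)$ satisfies $\langle\lambda,F(\lambda)\rangle\le\alpha/4$. Lemma 3.4 on $[-1,1]^D$ gives a mixture with $\|\mathbf EF\|_1\le\alpha/2$, and this bounds every degree-$k$ test. Apply Lemma 3.6 and round the remaining probabilities. $\square$

## 4 Shrinking a Cell without Labels

We now show how to turn one-sided information into a two-sided bound. Call $y\in\Delta_l$ a *candidate* for the mass $m$ if $my$ is an integer vector. Thus $f^*(x)$ is a candidate for $m(x)$.

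**Lemma 4.1.** *There is a deterministic algorithm $\mathsf{Shrink}$ whose input is a mass $m\le2^d$, a cell $K$, a rational vector field $P$ of degree less than $k$, and a rational $\eta>0$. It returns a finite set $T\subseteq K$ and a set $K'\subseteq K$ that is either a cell or empty, such that:*

*(a) $K'$ contains every candidate $y\in K$ that satisfies $\langle P(t),y-t\rangle\ge-\eta$ for all $t\in T$.*

*(b) $|\langle P(t),y-t\rangle|\le8lR\eta$ for all $t,y\in K'$.*

*The algorithm adds $\mathrm{poly}(l,d)$ constraints to $K$, and runs in time polynomial in $d$, $l^k$ and the input length. The chart of $K'$ and the points of $T$ have bit length $\mathrm{poly}(l,d,\log k)$, independently of $K$, $P$ and $\eta$.*

The last sentence is what will give an exact solution. It prevents cells from becoming arbitrarily thin without losing a dimension.

*Proof.* We add constraints to $K$ while maintaining an affine subspace $\Pi\supseteq K$, initially $\{\sum_it_i=1\}$. Let $p=\dim\Pi<l$. If $p=0$, return $K$, which is a point or empty.

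Otherwise choose $p$ coordinates that parametrize $\Pi$, through a map $A_0:\mathbb R^p\to\Pi$. Maintain $A(u)=A_0(z+Zu)$ with $K\subseteq A(B_p)$, starting from $z=0$ and $Z=I$. At each step, perform the first applicable action.

1. Suppose a vertex $A(u_0)$ of $A(\Sigma_p)$ violates an inequality of $K$. Write that inequality as $\langle a,u\rangle\le\beta$. If $a=0$, return the empty set. Otherwise, note that $\beta<\langle a,u_0\rangle\le|a|/(4l)$.

2. If there is no such vertex, then $(K,A)$ is a cell. For $t=A(u_0)$, define $a_t$ by $\langle P(t),t-A(u)\rangle=\langle a_t,u-u_0\rangle$. Suppose some $t\in G(K)$ has $|a_t|>4l\eta$. Add $t$ to $T$, and add the constraint $\langle P(t),y-t\rangle\ge-\eta$ to $K$. With $a=a_t$, this constraint implies $\langle a,u\rangle\le\eta+|a|/(4l)\le|a|/(2l)$.

3. Otherwise, return $(K,A)$.

After action 1 or 2, the set $A^{-1}(K)$ lies in $\{u\in B_p:\langle a,u\rangle\le|a|/(2p)\}$, and we update $A$ using Fact 3.3.

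If we return in action 3, then $|a_t|\le4l\eta$ on the grid. For each unit vector $v$, the function $\langle a_t,v\rangle$ has degree less than $k$ in $t$. Lemma 3.2 gives $|a_t|\le4lR\eta$ throughout $K$. Since $|u-u_0|\le2$, property (b) follows.

*Dropping a dimension.* Put
$$\xi=2^{-d-3},\qquad Q_0=2^{l^2}\xi^{-l},\qquad\delta=1/(2^{d+1}lQ_0).$$
Interrupt the loop once $|\det Z|\le\delta^p$, which takes $\mathrm{poly}(l,d)$ steps. By Hadamard's inequality, some row of $Z^{-1}$ has Euclidean norm at least $1/\delta$. Rescaling this row gives $a$ and $a_0$ with $\|a\|_\infty=1$ and
$$|\langle a,y'\rangle+a_0|\le l\delta\quad\text{for all }y\in K,$$
where $y'$ lists the $p$ chosen coordinates of $y$.

Simultaneous Diophantine approximation [LLL82, Proposition 1.39] finds, in polynomial time, integers $1\le q\le Q_0$ and $r_0,\dots,r_p$ with $|qa_i-r_i|\le\xi$ for every $i$. Write $r=(r_1,\dots,r_p)$. For a candidate $y\in K$, the number $m(\langle r,y'\rangle+r_0)$ is an integer of absolute value at most
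$$2^d(ql\delta+2\xi)\le3/4.$$
It is therefore zero.

Since $\|a\|_\infty=1$, we have $\|r\|_\infty=q\neq0$. If $|r_0|>Q_0$, there are no candidates, and we return the empty set. Otherwise add the equation $\langle r,y'\rangle+r_0=0$ to both $\Pi$ and $K$, and restart the loop in dimension $p-1$.

There are fewer than $l$ restarts. Only action 2 can remove a candidate, which proves (a). Finally, $A_0$ is determined by at most $l$ equations with integer coefficients bounded by $Q_0$, and $A$ is its composition with $\mathrm{poly}(l,d)$ steps from Fact 3.3. This gives the bounds on bit length. $\square$

For two labels, the exponential dependence on $k$ disappears.

**Lemma 4.2.** *For $l=2$, Lemmas 3.2 and 4.1 hold with $R=2k^2$ for a different choice of cells and grids. The grid size, bit lengths and number of steps are $\mathrm{poly}(k,d)$.*

*Proof.* Identify $\Delta_2$ with $[0,1]$, and use intervals with endpoints in $\frac1m\mathbb Z$ as cells. For an interval of length $\ell>0$, let the grid consist of the interior points that divide it into $4k^2$ equal parts. Markov's inequality $\max_K|q'|\le(2k^2/\ell)\max_K|q|$ gives $\max_K|q|\le2\max_{G(K)}|q|$.

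Regard $P$ as a scalar polynomial. While some grid point has $|P(t)|\ell>8k^2\eta$, add it to $T$, impose $P(t)(y-t)\ge-\eta$, and round the endpoints inward. Each step removes at least a $1/(8k^2)$ fraction of the interval, so there are $O(k^2d)$ steps. At the end, $|P|\ell\le16k^2\eta$ throughout the interval. $\square$

## 5 The Complexity of Exact Low-Degree Multicalibration

**Theorem 5.1 (Formal restatement of Theorem 1).** *Every population has a deterministic predictor $f$ of size $(dnl^k)^{O(1)}$ with $\sum_{x\in S}\gamma_x(f(x))=0$. Given the records and label frequencies, a deterministic algorithm computes the circuit of $f$, and its table entries to within $2^{-b}$, in time $(|S|\,b\,d\,n\,l^k)^{O(1)}$. For $l=2$, both bounds hold with $k$ in place of $l^k$.*

We use the parameters
$$\rho=2RD,\qquad\epsilon=\frac1{16lRD},\qquad\kappa=4k^4\rho,\qquad h=\frac{\epsilon}{2\kappa D},\qquad H=\Big(\frac{6D\rho}{h}\Big)^2.$$
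Let $J$ be the largest integer $j$ such that
$$\Big(1+\frac{(\kappa h)^2}{H+1}\Big)^j\le(1+j\kappa^2)^D,\tag{2}$$
and let $M=J+(DJ\rho+1)/\epsilon$. All these quantities and their reciprocals are polynomial.

### 5.1 Phases and Queries

The algorithm runs in phases and maintains cells $K_x\ni f^*(x)$, initially $K_x=\Delta_l$. Their charts have bit length bounded by a fixed polynomial. We measure progress by the body of possible individual errors,
$$\mathcal B=\mathrm{conv}\{\pm\gamma_x(t):x\in S,\ t\in K_x\}.$$
Let $V$ be its span and $r=\dim V$. If $r=0$, we predict $A_x(0)$ at each $x$, where $A_x$ is the chart of $K_x$, and we are done.

Otherwise, Lemma 3.2 shows that the *grid vectors* $\gamma_x(t)$ with $t\in G(K_x)$ span $V$. They have polynomial bit length. Hence every basis made of grid vectors spans a parallelepiped of volume between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

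Choose such a basis. While some grid vector has a coordinate of absolute value above $2$, exchange it for the corresponding basis vector. Each exchange at least doubles the volume, so there are polynomially many.

For the rest of the phase, identify $V$ with $\mathbb R^r$ through this basis. Then $\mathcal B$ contains $\pm e_1,\dots,\pm e_r$, and Lemma 3.2 gives
$$|\gamma_x(t)|\le\rho\qquad\text{for all }x\in S,\ t\in K_x.\tag{3}$$
Fix a rational linear extension of the coordinate map to $\mathbb R^D$, of polynomial bit length. Each $\lambda\in\mathbb Q^r$ then defines fields $P_{\lambda,x}$ that satisfy (1) on $K_x$.

A *query* at $\lambda\ne0$ sets $\eta=\epsilon\|\lambda\|_\infty$ and runs $\mathsf{Shrink}(m(x),K_x,P_{\lambda,x},\eta)$ for every $x$, obtaining $T_x$ and $K_x'$. Call $x$ a *donor* if some $t_x\in T_x$ satisfies
$$\langle\lambda,\gamma_x(t_x)\rangle<-\epsilon\|\lambda\|_\infty.\tag{4}$$
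There are two outcomes.

- If there are at least $M$ donors, the query *succeeds*. It returns $M$ of them with their points $t_x$, and the cells do not change.
- Otherwise the query *fails*, and the phase ends. Each donor receives the cell $\{f^*(x)\}$, and every other individual receives $K_x'$.

**Lemma 5.2.** *Every cell always contains $f^*(x)$, and the number of phases is polynomial.*

*Proof.* The first claim follows from (1) and Lemma 4.1(a).

Consider a failed query. The cells shrink, so the new body is contained in $\mathcal B$. The donors now contribute only the vector $0$. By Lemma 4.1(b), the new body therefore lies in the slab
$$|\langle\lambda,v\rangle|\le8lR\eta=\|\lambda\|_\infty/(2D).$$
Let $\omega$ be the half-width of $\mathcal B$ in the direction $\lambda$. Since $\mathcal B$ contains every $\pm e_i$, the slab has half-width at most $\omega/(2r)$.

Let $a$ be the $(r-1)$-dimensional volume of the central section of $\mathcal B$ orthogonal to $\lambda$. By symmetry and the Brunn–Minkowski inequality, no parallel section is larger. The part of $\mathcal B$ in the slab thus has volume at most $a\omega/r$. On the other hand, $\mathcal B$ contains a double cone of volume $2a\omega/r$.

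So each failure either lowers $\dim V$, or leaves $V$ unchanged and at least halves the volume of $\mathcal B$. In the original coordinates, this volume is at most $2^{\mathrm{poly}}$. It is at least $2^{-\mathrm{poly}}$, because $\mathcal B$ contains a basis of grid vectors and their negatives. Each of the at most $D$ positive dimensions therefore lasts for polynomially many phases. $\square$

### 5.2 Completing a Phase

**Lemma 5.3.** *There is an efficient procedure that makes polynomially many queries, each of polynomial bit length. If all of them succeed, it produces an exact solution with $f(x)\in K_x$ for every $x\in S$. Outside a table of at most $J$ individuals, $f(x)$ is computable in polynomial time from the record, the cell $K_x$, and polynomially many bits of advice.*

*Proof.* We choose tuners, balance the rest of the population against them, and then tune.

*Step 1: choosing tuners.* Each tuner $x$ will have a velocity $v_x\in\mathbb Q^r$. Let $\Gamma=\sum v_xv_x^{\mathsf T}$ over the tuners chosen so far. While $\Gamma\not\succeq HI$, use Gaussian elimination to find a rational $\lambda$ with $\lambda^{\mathsf T}\Gamma\lambda<H|\lambda|^2$. Query $\lambda$, and select a donor $x$ that is not yet a tuner.

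Consider the curve
$$g_x(\theta)=\gamma_x\big((1-\theta)f^*(x)+\theta t_x\big),\qquad0\le\theta\le1.$$
It has degree at most $k$. By (3) and two applications of Markov's inequality, $|g_x'|\le\kappa$ and $|g_x''|\le\kappa$.

Since $g_x(0)=0$, inequality (4) and the mean value theorem give a $\theta$ with
$$|\langle\lambda,g_x'(\theta)\rangle|\ge\epsilon|\lambda|/D=2\kappa h|\lambda|.$$
As $1/h$ is an integer, some multiple of $h$ in $[h,1-h]$ is within $h$ of $\theta$. By trying all of them, we find a multiple $\theta_x\in[h,1-h]$ for which $v_x=g_x'(\theta_x)$ satisfies $|\langle\lambda,v_x\rangle|\ge\kappa h|\lambda|$. Make $x$ a tuner.

By Cauchy–Schwarz, this multiplies $\det(I+\Gamma)$ by
$$1+v_x^{\mathsf T}(I+\Gamma)^{-1}v_x\ \ge\ 1+\frac{\langle\lambda,v_x\rangle^2}{\lambda^{\mathsf T}(I+\Gamma)\lambda}\ \ge\ 1+\frac{(\kappa h)^2}{H+1}.$$
With $j$ tuners, the determinant is at most $(1+j\kappa^2)^D$. By (2), the loop ends with at most $J$ tuners and $\Gamma\succeq HI$. Since $M>J$, an unused donor is always available.

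The tuners contribute $e_0=\sum g_x(\theta_x)$ to the error, and $|e_0|\le J\rho$.

*Step 2: balancing the others.* Let $S'$ be the set of individuals that are not tuners. For rational $\lambda\in[-1,1]^r$, define a predictor $\phi_\lambda$ on $S'$ as follows. If $\lambda=0$, predict $A_x(0)$. Otherwise query $\lambda$, and predict $t_x$ at $M-J$ donors in $S'$. On the rest of $S'$, use the rule from Lemma 3.5 with $\tau=2^{-d}\|\lambda\|_\infty$.

The total error $F(\lambda)=e_0+\sum_{x\in S'}\gamma_x(\phi_\lambda(x))$ satisfies $|F(\lambda)|\le2^d\rho$ and
$$\langle\lambda,F(\lambda)\rangle\le\big(DJ\rho-(M-J)\epsilon+1\big)\|\lambda\|_\infty=0.$$
Lemma 3.4 on the cube therefore gives a mixture of polynomially many $\phi_\lambda$ such that $\langle\mathbf EF,y\rangle\le1$ for all $y\in[-1,1]^r$. In particular, $|\mathbf EF|\le1$.

Apply Lemma 3.6 to $S'$, and choose any predictor from the mixture at each of the remaining mixed individuals. There are at most $D$ of these, and by (3) each choice changes the error by at most $2\rho$. We now have a deterministic predictor whose total error $e$, including the tuners, satisfies
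$$|e|\le1+2D\rho\le3D\rho.$$
This bound does not depend on the number of tuners, which is why Step 1 could prepare for it in advance.

*Step 3: tuning.* Move each tuner from $\theta_x$ to $\theta_x+\delta_x$, where the vector $\delta$ satisfies $|\delta|\le h$. Its prediction stays in $K_x$. The total error becomes
$$e+U\delta+\mathcal R(\delta),\qquad\mathcal R(\delta)=\sum_x\big(g_x(\theta_x+\delta_x)-g_x(\theta_x)-\delta_xv_x\big),$$
where $U$ is the matrix with columns $v_x$. Column $x$ of the Jacobian of $\mathcal R$ has norm at most $\kappa|\delta_x|$, so $\mathcal R$ is $\kappa h$-Lipschitz on the ball $|\delta|\le h$.

Since $UU^{\mathsf T}=\Gamma\succeq HI$, the right inverse $U^+=U^{\mathsf T}\Gamma^{-1}$ has norm at most $H^{-1/2}$. Define
$$\Psi(\delta)=-U^+\big(e+\mathcal R(\delta)\big).$$
Then $|\Psi(0)|\le3D\rho/\sqrt H=h/2$, and $\Psi$ has Lipschitz constant at most $\kappa h/\sqrt H\le1/2$. So $\Psi$ is a contraction of the ball into itself. At its fixed point the total error is exactly zero. Iterating $\Psi$ with rounding finds this point to within $2^{-b}$ in $O(b)$ steps.

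The tuners form the table. The advice lists the blocks, together with the parameters and the donors of the predictor used on each block.

Finally, the queries in Step 1 are computed from velocities, whose bit length is polynomial by Lemma 4.1. The queries in Step 2 have polynomial bit length by Lemma 3.4. Neither bound depends on the number of earlier phases. $\square$

### 5.3 Assembling the Predictor

*Proof of Theorem 5.1.* In each phase, run the procedure of Lemma 5.3. By Lemma 5.2, after polynomially many phases either $r=0$ or the procedure finishes. Both cases give an exact solution.

For each failed query, store $\eta$, the extension of $\lambda$ to $\mathbb R^D$, and the fewer than $M$ donors with their values of $f^*$. This takes polynomially many bits in total.

Given the record of $x\in S$, we recover its final cell by replaying the failed queries in order. If $x$ is a listed donor, we use the stored point. Otherwise we run $\mathsf{Shrink}$, which needs no labels. Lemma 5.3 then gives $f(x)$. For an input outside $S$ whose cell becomes empty, we output the uniform distribution.

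This is a polynomial-time computation with polynomial advice, and hence a circuit of polynomial size. Each step of the construction takes time polynomial in $|S|$ and the other parameters. For $l=2$ we have $D=O(nk^2)$, and Lemma 4.2 makes every parameter polynomial in $d$, $n$ and $k$. $\square$

*Proof of Corollary 2.* Let $d'=d+\lceil\log_2(2(l+2)/\alpha)\rceil$. Give $x$ the mass $m(x)=\lfloor2^{d'}\mathcal D(x)\rfloor$, and discard individuals of mass zero. Round $m(x)f^*(x)$ to an integer vector with the same sum, changing each coordinate by less than $1$. Truncate the group values to $d'$ bits.

Apply Theorem 5.1 to this population, with $d'$ in place of $d$. Every test is bounded by $1$ in absolute value, so the resulting predictor has error at most $2^{d-d'}(l+2)\le\alpha/2$ under $\mathcal D$.

Every test is also $O(k)$-Lipschitz in the prediction, with respect to $\ell_1$. We may therefore round the table entries to $O(\log(kl/\alpha))$ bits per coordinate and build them into the circuit. If the marginal is uniform on its support, then $m$ is constant there and can be built in as well. $\square$

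## 6 Lower Bounds

### 6.1 Smooth Multicalibration Requires Memorization

*Proof of Theorem 3.* Let $N=2^d$, and read $x$ as an integer in $\{0,\dots,N-1\}$. For $z\in\{0,1\}^N$, put
$$f^*(x)=\frac{2x+z_x}{2N}.$$
Let $f$ be smoothly multicalibrated with error $\alpha=2^{-9}N^{-7}$. We show that $f$ determines $z$.

Set $\delta=1/(16N^4)$. Sort the values of $f$, and divide them into clusters at every gap larger than $\delta$. Each cluster has diameter at most $N\delta$. Fix a cluster, and let $X$ be the set of individuals whose predictions lie in it. Some $1$-Lipschitz weight equals $\delta$ on this cluster and $0$ on the others. Hence
$$\Big|\sum_{x\in X}c(x)\big(f^*(x)-f(x)\big)\Big|\le\frac{N\alpha}\delta=\frac1{32N^2}\qquad\text{for all }c\in\mathcal C.\tag{5}$$

Let $\bar x$ be the mean of $X$. The function $x-\bar x$ is a combination of members of $\mathcal C$ with coefficient $\ell_1$-norm at most $2N$. By (5) and the bound on the diameter,
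$$\sum_{x\in X}(x-\bar x)f^*(x)\le\frac{2N}{32N^2}+N^3\delta=\frac1{8N}.$$
But $f^*$ increases by at least $1/(2N)$ at each step, so
$$\sum_{x\in X}(x-\bar x)f^*(x)=\frac1{2|X|}\sum_{x,x'\in X}(x-x')\big(f^*(x)-f^*(x')\big)\ge\frac{|X|-1}{4N}.$$
Thus $|X|=1$. Now (5) with $c=1$ gives $|f(x)-f^*(x)|<1/(4N)$ for every $x$, which determines $z$.

If $f$ has size $s$, then $z$ can be described by the circuit together with the pairs $(x,z_x)$ for $x$ in the table. This takes $O(s(d+\log s))$ bits. Since there are $2^N$ choices of $z$, some choice requires $s=\Omega(N/d)$.

Exact full multicalibration implies exact smooth multicalibration. So does exact degree-$k$ multicalibration when $k\ge N$, because $f$ takes at most $N$ values and any weight agrees on them with a polynomial of degree less than $N$. $\square$

### 6.2 Degree 2 Can Force Any Computation

*Proof of Theorem 4.* Let $g_1(x),\dots,g_s(x)$ be the values of the gates in topological order. Use the label set $[s]\times\{0,1\}$, and give $x$ the $s$ labels $(i,g_i(x))$.

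Let $f$ be exactly degree-$2$ multicalibrated. By linearity, for every label $j$ and every affine function $w$ of $(x,f(x))$,
$$\mathbf E\big[w\cdot(f_j^*-f_j)\big]=0.\tag{6}$$
Put $p_i=f_{i,0}+f_{i,1}$. Summing (6) over these two labels with $w=1/s-p_i$ gives $\mathbf E(1/s-p_i)^2=0$. Consequently $F_i=sf_{i,1}$ takes values in $[0,1]$.

We prove by induction that $F_i=g_i$. Let $a$ and $b$ be the values entering gate $i$. Each is an input bit or, by induction, an earlier $F_j$. So $w=3/2-a-b$ is allowed in (6), and
$$\mathbf E\big[(3/2-a-b)(g_i-F_i)\big]=0.$$
If $g_i=1$, the first factor is at least $1/2$ and the second is nonnegative. If $g_i=0$, the first factor is at most $-1/2$ and the second is nonpositive. The product is therefore at least $|g_i-F_i|/2$, and $F_i=g_i$ everywhere. $\square$
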